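# Policy Gradient using Persistent Phantoms: Restarts Lower the Optimal Sample Exponent from 4 to 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many simulated transitions are needed to find $\theta\in\mathbb R^d$ with $\|\nabla J(\theta)\|\le\epsilon$, where $J$ is the discounted value of a parametrized policy. The weak derivative algorithm of Bhatt, Koppel and Krishnamurthy restarts the simulator at visited states and needs $O(\epsilon^{-4})$ transitions. We assume bounded rewards, a smooth value function, and Fisher information that is bounded on average over the visited states. Four results are proved: (i) roll-outs for all parameters can be coupled so that a small parameter change seldom requires a new simulation; (ii) the resulting algorithm needs $\tilde O(d\epsilon^{-3})$ transitions; (iii) without restarts, every algorithm needs $\epsilon^{-4+o(1)}$ transitions, even for linear Gaussian policies with logarithmic $d$; (iv) for these policies the new bound is $\tilde O(d(1-\gamma)^{-11/2}\epsilon^{-3})$, and the exponents of both $\epsilon$ and $1-\gamma$ are optimal.

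## I. Introduction

Reinforcement learning tunes the controller of a Markov decision process (MDP) from simulated transitions. On continuous spaces, the usual approach is to parametrize the policy and ascend its value $J(\theta)$. Since $J$ need not be concave, methods are compared by the cost of finding an *$\epsilon$-stationary point*, that is, one with $\|\nabla J(\theta)\|\le\epsilon$.

Score function methods [2] estimate the gradient from whole episodes. Weak derivative methods [3]–[5] split the derivative of the policy into positive and negative parts, and run a "phantom" trajectory for each part from a visited state. Bhatt, Koppel and Krishnamurthy [1] developed this idea into the algorithm PG-JD and obtained complexity $O(\epsilon^{-4})$ [1, Thm. 5, Cor. 6]. Their variance bound involves only an *average* over visited states, so it allows unbounded features.

Given only smoothness and bounded variance, $O(\epsilon^{-4})$ is still the best rate we know of [6], [7]. Variance reduction gives exponent 3 [7]–[10], but these analyses bound the score and its derivative, or their moments, *uniformly in the state*. The lower bounds of [7] concern a black box that hides states and actions. Its authors point out that they do not apply directly to interaction with an MDP.

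We show that the simulator of [1] supports exponent 3 under an averaged bound alone. The method is to keep the phantoms and re-simulate only those that a parameter update disturbs. The contributions are:

1. A coupling of the roll-outs of all policies that can be run with independent simulator trials (Theorem 1).
2. An algorithm that uses $O(\epsilon^{-2})$ iterations and $\tilde O(d\epsilon^{-3})$ transitions, with an almost sure rate (Theorems 2 and 3, Corollary 4).
3. A lower bound of exponent 4 for all episodic algorithms, whatever actions they take. Thus no refinement of [7]–[10] that only runs episodes can attain the new rate in this class (Theorem 5b).
4. A matching lower bound for unrestricted simulators (Theorem 5a), and a proof that the Fisher information bound cannot be relaxed to a bound on the weak derivative (Theorem 6).

Several ingredients come from elsewhere. Evaluating all policies on lazily grown trees, with a uniform convergence argument, is due to Kearns, Mansour and Ng [11]; see also [12]. The Poisson selection rule is from [13], [14], and updating stored samples by coupling appears in [15]. Our Gaussian construction is a vector form of the simulation idea behind adaptive composition in differential privacy [16]. Restarts are known to help in value-based learning [17]. The lower bounds use nested regions with hidden exits, an idea that appears for exact oracles in [18]. They also use periodic extension, as in [19], and noise that delays each discovery, as in [20].

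Sec. II gives the model. Sec. III constructs the coupling and Sec. IV the algorithm. Sec. V states the upper and lower bounds. Proofs are in the Appendix.

## II. Problem Formulation and Simulator Access

Consider an MDP $(\mathcal X,\mathcal A,\mathcal T,r,\gamma)$ on Borel subsets of Euclidean spaces, with initial state $x_0$. The known policy $\mu_\theta(a|x)$, $\theta\in\mathbb R^d$, is a jointly measurable density with respect to a $\sigma$-finite measure $da$. Put $H=1/(1-\gamma)$ and
$$J(\theta)=\mathbb E_\theta\sum_{t\ge0}\gamma^t r(x_t,a_t),\qquad \pi_\theta=\frac1H\sum_{t\ge0}\gamma^t\,\mathbb P_\theta(x_t\in\cdot).$$
The score is $s_\theta=\nabla\mu_\theta/\mu_\theta$, set to zero where $\mu_\theta=0$. The assumptions are:

- **(i)** $|r|\le1$.
- **(ii)** $\mu_\theta(a|x)$ is continuously differentiable in $\theta$, and $\int\nabla\mu_\theta(a|x)\,da=0$ for all $x,\theta$.
- **(iii)** $\mathbb E_{x\sim\pi_\theta,\,a\sim\mu_\theta}\|s_\theta(x,a)\|^2\le G$ for all $\theta$.
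- **(iv)** $\nabla J$ is $L$-Lipschitz.

The Lipschitz conditions on the model and the ergodicity condition of [1] are not used. Write
$$S=\sqrt{HG},\qquad X=HS/\epsilon .$$

**Example 1.** A *linear Gaussian* policy is $\mathcal N(\phi(x)^\top\theta,\sigma^2I_q)$, with $\phi(x)\in\mathbb R^{d\times q}$. Assumption (iii) reads $\mathbb E_{\pi_\theta}\|\phi\|_F^2\le\sigma^2G$. For $q=1$, it says exactly that the variance constant $G_{WD}$ of [1, Thm. 7] is at most $G/(2\pi)$ for all $\theta$. It holds, for instance, when $\phi(x)=x$ and $x_{t+1}=x_t/2+\tanh a_t+w_t$, with i.i.d. noise $w_t$ that has only two moments.

A *call* at $(x,a)$ returns $r(x,a)$ and a fresh sample from $\mathcal T(\cdot|x,a)$. The action is arbitrary, and the algorithm has no control over the simulator's random seed. Access is:

- *episodic* if $x$ must be $x_0$ or the state returned by the preceding call;
- *with restarts* if $x$ may be any state seen so far, as in [1];
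- *generative* if $x$ is arbitrary.

## III. Coupled Roll-outs via Hahn-Jordan

A *roll-out* is a trajectory stopped at an independent time $T$ with $\mathbb P(T\ge t)=\gamma^t$. Define
$$\Sigma_\theta=\sum_{t\le T}s_\theta(x_t,a_t),\qquad Y_\theta=H\,r(x_T,a_T)\,\Sigma_\theta .$$

**Proposition 1.** *Under (i)–(iii), $J$ is continuously differentiable, $\mathbb E_\theta Y_\theta=\nabla J(\theta)$, and $\mathbb E_\theta\|Y_\theta\|^2\le H^2S^2$. For linear Gaussian policies, (iv) holds automatically with $L=2H^2G$.*

Every point is therefore $\epsilon$-stationary when $X<1$. Assume $X\ge1$ from now on.

Let $\{(a^i,e^i)\}_{i\ge1}$ be a Poisson process on $\mathcal A\times(0,\infty)$ with intensity $da\,de$. A density $\mu$ *selects* the index that minimizes $e^i/\mu(a^i)$. The selected point has law $\mu$, and
$$\mathbb P(\mu\text{ and }\mu'\text{ select different indices})\le\|\mu-\mu'\|_1. \tag{1}$$
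The right side is the combined mass of the two parts in the Jordan decomposition of $\mu-\mu'$. Points can be generated as needed, in increasing order of $e/\mu(a)$, skipping regions already revealed. Selection uses no simulator calls.

**General tree.** Draw one horizon $T$, and one independent Poisson process for each time step. To obtain the roll-out at $\theta$, let $\mu_\theta(\cdot|x_t)$ select an index $i_t$, and hence an action $a_t$, from the $t$-th process. Give step $t$ the *label* $(i_0,\dots,i_t)$. If the label is new, call the simulator and store the answer. Otherwise reuse the stored answer.

**Gaussian tree.** For linear Gaussian policies, many actions can be coupled at once. Draw $T$, and one standard normal $\xi$ for each time step and action coordinate. For $j\ge0$, let $Z_j(\theta)$ be selected by $\mathcal N(\theta,4^{-j}S^{-2}I_d)$ from its own Poisson process on $\mathbb R^d\times(0,\infty)$.

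Start with a matrix $V=0$ and a vector $Z=0$. Produce the action coordinates one at a time, where $v$ denotes the current column of $\phi(x_t)/\sigma$:

1. While $\sum\|v\|^2$ over all columns so far, including the current one, is at least $\sum_{j\text{ loaded}}4^jS^2$, *load* the next $j$. This means adding $4^jS^2I_d$ to $V$ and $4^jS^2Z_j(\theta)$ to $Z$.
2. Set $b=v^\top V^{-1}Z+\sqrt{1-v^\top V^{-1}v}\;\xi$ and output $\sigma b$.
3. Replace $(V,Z)$ by $(V-vv^\top,\;Z-vb)$.

The label of step $t$ consists of $t$ and the selected indices of all $Z_j$ loaded so far. Simulator answers are stored by label as before.

**Theorem 1.** *Assume (i)–(iii). In either tree, the roll-out at a fixed $\theta$ has the law of an ordinary roll-out of $\mu_\theta$. For fixed $\theta,\theta'$, the labels differ at some step $t\le T$ with probability at most $\Gamma\|\theta-\theta'\|$. Here $\Gamma=\sqrt H\,S$ for the general tree and $\Gamma=5S$ for the Gaussian tree.*

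*Discussion:* At the first differing label, a phantom branches off from a stored state. A rare state with a large feature thus has to be found only once, and can then be probed at many parameters. The roll-out also depends on $\theta$ alone, and not on the route by which $\theta$ was reached. This permits a union bound over parameters.

## IV. Policy Search via Persistent Phantoms

### A. Estimating the Gradient

For a failure probability $\alpha\in(0,1)$, set
$$\eta=\frac{\epsilon}{16L},\quad K=\Big\lceil\frac{96HL}{\epsilon^2}\Big\rceil,\quad \ell=2d\log(17dK)+\log\frac4\alpha,\quad n=\lceil3000X^2\ell\rceil .$$
Keep $n$ independent trees for the entire run. With $Y^i_\theta$ computed from tree $i$, put
$$\hat\nabla J(\theta)=\frac1n\sum_{i=1}^nY_\theta^i\,\mathbf 1\{\|Y^i_\theta\|\le16\epsilon X^2\}. \tag{2}$$
The score supplies the search direction, while the Jordan decomposition governs how often simulation is needed.

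### B. Gradient Algorithm

**Algorithm 1: Policy Gradient with Persistent Phantoms (PG-PP).** Given $\theta_0$, repeat for $k=0,\dots,K$:

- **Step 1.** Obtain the roll-out at $\theta_k$ from each tree, calling the simulator only at new labels.
- **Step 2.** Compute $g_k=\hat\nabla J(\theta_k)$. If $\|g_k\|\le7\epsilon/8$ or $k=K$, return $\theta_k$.
- **Step 3.** Let $\theta_{k+1}$ be a point of $\theta_0+\frac{\eta}{4\sqrt d}\mathbb Z^d$ nearest to $\theta_k+\eta g_k/\|g_k\|$.

## V. Convergence, Complexity, & Lower Bounds

### A. Convergence Analysis

**Theorem 2.** *Assume (i)–(iv). With probability at least $1-\alpha/4$, PG-PP returns an $\epsilon$-stationary point after fewer than $96HL/\epsilon^2$ updates.*

*Discussion:* The guarantee is for the final iterate, although all iterates share the same data.

### B. Sample Complexity

**Theorem 3.** *Assume (i)–(iv) and access with restarts. With probability at least $1-\alpha$, PG-PP returns an $\epsilon$-stationary point using at most*
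$$C\ell\left(\frac{H^{6}G^{3/2}}{\epsilon^3}+\frac{H^2L}{\epsilon^2}\right)$$
*calls, where $C$ is an absolute constant. For linear Gaussian policies, with Gaussian trees and $L=2H^2G$, the bound is*
$$C\ell\,HX^3=C\ell\,\frac{G^{3/2}}{(1-\gamma)^{11/2}\,\epsilon^{3}} .$$

*Discussion:* In the notation $\Delta=\epsilon^2$ of [1], the sample complexity falls from $O(\Delta^{-2})$ to $\tilde O(d\Delta^{-3/2})$. With the other constants fixed, this is a gain when $d$ is well below $1/\epsilon$. We do not determine the best dependence on $d$. The saving is in simulation, since the scores of the stored roll-outs are recomputed at every iteration.

**Corollary 4.** *Run PG-PP successively with $\epsilon=2^{-j}HS$ and $\alpha=j^{-2}$, for $j=2,3,\dots$. Let $\hat\theta_N$ be the latest output after $N$ calls. Almost surely,*
$$\|\nabla J(\hat\theta_N)\|^2=O\big((\log N/N)^{2/3}\big).$$

*Discussion:* The corresponding rate in [1] is $N^{-1/2}$, for the best iterate. Convergence to an exact stationary point cannot be asserted. With one state, $r=\tanh a$ and $\mu_\theta=\mathcal N(\theta,1)$, no such point exists.

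### C. Lower Bounds

Say that a family of MDPs *requires $N$ calls* if every algorithm that finds an $\epsilon$-stationary point with probability at least $1/2$ on each member makes at least $N$ calls in expectation on some member.

**Theorem 5.** *For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. Let $H\ge2$, and let $G,\epsilon>0$ satisfy $X\ge C_\delta$. There are finite families of MDPs, each with a known linear Gaussian policy in dimension $d=O(\log X)$, that satisfy (i)–(iv) with $L=2H^2G$ and require*

- *(a) $HX^{3-\delta}$ calls with generative access;*
- *(b) $HX^{4-\delta}$ calls with episodic access.*

*If $H\ge C_\delta$, the actions can be taken to be scalar.*

*Discussion:* On these families $\ell$ is polylogarithmic in $X$, so (a) matches Theorem 3. Part (b) is also tight. Stochastic gradient ascent with initial gap $\Delta_0$ and variance $\sigma_0^2$ uses $O(\Delta_0L\epsilon^{-2}(1+\sigma_0^2\epsilon^{-2}))$ estimates [7], which by Proposition 1 amounts to $O(HX^4)$ expected calls. Restarts therefore save a factor $X^{1-o(1)}$ on the family in (b).

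For general policies, a gap of $\sqrt H$ remains in the leading term. We make no claim about the Lipschitz or mixing constants of [1] on the hard instances.

**Theorem 6.** *Let $\gamma=1/2$ and $\delta\in(0,1)$, and let $\epsilon$ be sufficiently small. There is a policy in dimension $O(\log(1/\epsilon))$ with $\int\|\nabla\mu_\theta(a|x)\|\,da\le1$ for all $x,\theta$, and a family satisfying (i), (ii) and (iv) with $L=1$, that requires $\epsilon^{-4+\delta}$ calls with generative access.*

*Discussion:* For the Gaussian policy of [1], assumption (iii) is the same as boundedness of $G_{WD}$. For arbitrary policies it is stronger, and Theorem 6 shows that some strengthening is necessary to improve the exponent 4.

## Appendix

### A. Proof of Proposition 1

A roll-out has density $p_\theta=\prod_{t\le T}\mu_\theta(a_t|x_t)$ with respect to a $\sigma$-finite measure that does not depend on $\theta$. A nonnegative differentiable function has zero gradient at its zeros, so $\nabla p_\theta=p_\theta\Sigma_\theta$. By (ii) the scores are martingale differences, and hence
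$$\mathbb E_\theta\|\Sigma_\theta\|^2=\sum_t\gamma^t\,\mathbb E_\theta\|s_\theta(x_t,a_t)\|^2\le S^2 .$$
This bounds the second moment of $Y_\theta$.

For $c>0$ we have $\|\nabla\sqrt{p_\theta+c}\|\le\frac12\|\Sigma_\theta\|\sqrt{p_\theta}$. Integrate along a line segment, let $c\downarrow0$, and apply Minkowski's inequality to obtain
$$\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2}\le\tfrac12S\|\theta-\theta'\|. \tag{3}$$

Let $\psi(\theta)=\mathbb E_\theta Y_\theta=H\int r\sqrt{p_\theta}\,(\Sigma_\theta\sqrt{p_\theta})$, where $r=r(x_T,a_T)$. Since $J=H\int rp_\theta$, Fubini's theorem shows that the increments of $J$ are line integrals of $\psi$. As $\theta'\to\theta$, the factor $\sqrt{p_{\theta'}}$ converges in $L^2$ by (3). The factor $\Sigma_{\theta'}\sqrt{p_{\theta'}}$ is bounded in $L^2$ and converges pointwise on $\{p_\theta>0\}$, so it converges weakly there. Thus $\psi$ is continuous and equals $\nabla J$.

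In the linear Gaussian case,
$$\nabla^2p_\theta=p_\theta\Big(\Sigma_\theta\Sigma_\theta^\top-\sigma^{-2}\sum_{t\le T}\phi(x_t)\phi(x_t)^\top\Big).$$
Hence $\int\|\nabla^2p_\theta\|\le2S^2$. Integrating along a segment gives $L=2HS^2$. ∎

### B. Proof of Theorem 1

*Selection.* The ratios $e^i/\mu(a^i)$ form a unit-rate Poisson process with independent marks of law $\mu$. So the selected point has law $\mu$.

A point $(a,e)$ is selected by both densities if no other point lies below the graph of $e\max\{\mu(\cdot)/\mu(a),\,\mu'(\cdot)/\mu'(a)\}$. This region has measure at most $e\int\max(\mu,\mu')/\min(\mu(a),\mu'(a))$. Integrating the void probability over $(a,e)$ by the Mecke formula shows that the indices agree with probability at least $\int\min(\mu,\mu')/\int\max(\mu,\mu')$. This proves (1).

*Labels.* For the analysis, attach an independent uniform seed to each of the countably many labels. Represent the simulator's answer as a function of $(x_t,a_t)$ and that seed. Within a tree, induction on $t$ shows that a label determines $(x_t,a_t)$. Each seed is therefore used in at most one call, and is independent of everything revealed before that call.

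This representation gives the algorithm the same law as independent trials do. It also defines the roll-outs at all parameters before the algorithm starts. Let $t^*$ be the first step at which the labels for $\theta$ and $\theta'$ differ in the unstopped trajectories. It is independent of $T$.

*General tree.* For fixed $\theta$, each step uses a fresh Poisson process and a fresh seed, so the roll-out has the correct law.

Let $\nu_t$ be the measure on prefixes $(x_0,a_0,\dots,x_t)$ obtained by replacing the policy density with $\sqrt{\mu_\theta\mu_{\theta'}}$. Its mass is at most one. On $\{t^*\ge t\}$ the two prefixes coincide. Their law restricted to this event is dominated by both prefix laws, and therefore by $\nu_t$.

Put $\mathfrak h(x)^2=1-\int\sqrt{\mu_\theta(a|x)\mu_{\theta'}(a|x)}\,da$. The masses of $\nu_t$ and $\nu_{t+1}$ differ by $\int\mathfrak h(x_t)^2d\nu_t$. Telescoping and (3) give
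$$\sum_t\gamma^t\int\mathfrak h(x_t)^2\,d\nu_t=1-\int\sqrt{p_\theta p_{\theta'}}\le\frac{S^2\|\theta-\theta'\|^2}{8}.$$
Also $\|\mu_\theta(\cdot|x)-\mu_{\theta'}(\cdot|x)\|_1\le\sqrt8\,\mathfrak h(x)$. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb P(t^*\le T)\le\sqrt8\sum_t\gamma^t\int\mathfrak h(x_t)\,d\nu_t\le\sqrt H\,S\|\theta-\theta'\|.$$

*Gaussian tree.* We show by induction that $Z\sim\mathcal N(V\theta,V)$ given the states and action coordinates produced so far. Loading preserves this property, since the decision to load depends only on those observations and the new $Z_j$ is independent of them and of $Z$.

After loading, $V\succ\|v\|^2I_d$, so step 2 is well defined. Conditionally on the observations, $(b,Z)$ is jointly Gaussian, with $b\sim\mathcal N(v^\top\theta,1)$ and $\operatorname{Cov}(Z,b)=v$. Thus $Z-vb$ is independent of $b$ and has law $\mathcal N((V-vv^\top)\theta,V-vv^\top)$. A transition uses an independent seed and also preserves the property. Hence each action has the correct conditional law.

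For $j\ge1$, the roll-out at $\theta$ loads $Z_j$ only if $\sigma^{-2}\sum_{t\le T}\|\phi(x_t)\|_F^2\ge4^{j-1}S^2$. By Markov's inequality this has probability at most $4^{1-j}$. Whether $Z_j$ is loaded is independent of the $j$-th Poisson process. By (1), that process selects different indices at $\theta$ and $\theta'$ with probability at most $2^jS\|\theta-\theta'\|$. The labels can differ only if a loaded index differs, so
$$\mathbb P(t^*\le T)\le\Big(1+\sum_{j\ge1}4^{1-j}2^j\Big)S\|\theta-\theta'\|=5S\|\theta-\theta'\|.\qquad∎$$

### C. Proof of Theorem 2

The rounding error in Step 3 is at most $\eta/8$. All iterates therefore lie in the deterministic set $\Theta$ of lattice points within distance $2\eta K$ of $\theta_0$, and $|\Theta|\le(17dK)^d$.

Fix $\theta\in\Theta$. The $Y^i_\theta$ are i.i.d., with mean $\nabla J(\theta)$ and second moment at most $\epsilon^2X^2$. The truncation in (2) thus introduces a bias of at most $\epsilon/16$. By Bernstein's inequality, the component of (2) along a fixed unit vector exceeds its mean by $\epsilon/32$ with probability at most $\exp(-n/(3000X^2))\le e^{-\ell}$.

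Take a union bound over $\Theta$ and over a $\frac12$-net of the unit sphere with at most $5^d$ points. With probability at least $1-\alpha/4$,
$$\|\hat\nabla J(\theta)-\nabla J(\theta)\|\le\epsilon/8\quad\text{for all }\theta\in\Theta .$$

On this event, a point that passes the test $\|g_k\|\le7\epsilon/8$ is $\epsilon$-stationary. Otherwise the step $w=\theta_{k+1}-\theta_k$ satisfies $\|w\|\le9\eta/8$ and $g_k^\top w\ge\frac78\eta\|g_k\|$. Then
$$J(\theta_{k+1})-J(\theta_k)\ge g_k^\top w-\Big(\frac\epsilon8+L\|w\|\Big)\|w\|\ge\frac{49-18}{64}\,\epsilon\eta>\frac{\epsilon\eta}3 .$$
Since $|J|\le H$, the test is passed after fewer than $6H/(\epsilon\eta)=96HL/\epsilon^2$ updates. ∎

### D. Proof of Theorem 3 and Corollary 4

Fix $\theta,\theta'\in\Theta$ at distance at most $2\eta$. If a tree already stores its roll-out at $\theta$, the roll-out at $\theta'$ costs at most $B=(T-t^*+1)\mathbf 1\{t^*\le T\}$ calls.

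Given $t^*\le T$, the variable $T-t^*$ has the law of $T$. Since $\gamma e^{1/(2H)}\le1-1/(2H)$, we have $\mathbb Ee^{(T+1)/(2H)}\le4$. Theorem 1 now gives $\mathbb Ee^{B/(2H)}\le1+6\Gamma\eta$. By Chernoff's bound, the sum of $B$ over the $n$ trees exceeds $2H(6n\Gamma\eta+\ell)$ with probability at most $e^{-\ell}$. In the same way, the initial roll-outs cost more than $2H(3n+\ell)$ with probability at most $e^{-\ell}$.

With probability at least $1-\alpha/2$, these bounds hold for all such pairs at once. They then apply to the pairs that the algorithm chooses adaptively. On the event of Theorem 2, the total cost is at most
$$2H\Big(3n+\ell+\frac{36\,n\Gamma H}{\epsilon}+\frac{96\,\ell HL}{\epsilon^2}\Big)\le C\ell H\Big(\frac\Gamma SX^3+\frac{HL}{\epsilon^2}\Big).$$
For the general tree, substitute $\Gamma/S=\sqrt H$. For the Gaussian tree, substitute $\Gamma/S=5$ and $HL/\epsilon^2=2X^2$. This proves Theorem 3.

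For the corollary, every run has finite cost. By the Borel–Cantelli lemma, almost surely all but finitely many runs succeed at cost $O(j8^j)$. The last run completed within $N$ calls therefore has $8^{-j}=O(\log N/N)$, and its squared gradient norm is $O(4^{-j})$. ∎

### E. A Function with Hidden Stationary Points

In this subsection $|\cdot|$ is the maximum norm and $t$ is a real coordinate. Fix integers $m\ge1$ and $M,R\ge2$, and put
$$d=2m+1,\quad\Lambda=200M^2,\quad\kappa=\frac1{12m},\quad\tau_j=100(10M)^j,\quad D=7\tau_R .$$

*A random path.* Take the complete $M$-ary tree of height $R$. A node $v$ of height $j$ owns an interval $[t_v,t_v+10\tau_j]$, with $t_v=0$ at the root. Put $e_v=t_v+\tau_j$. If $v$ is not a leaf, the intervals of its children tile $[t_v,e_v]$.

The *segment* of a leaf is its whole interval. The segment of any other non-root node is $[e_v,t_v+10\tau_j]$. The segments tile $[0,\tau_R]$. List them in order as $[s_{l-1},s_l]$, $l=1,\dots,\bar l$, where $\bar l\le2M^R$.

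Draw $u_1,\dots,u_{\bar l}$ independently and uniformly from $\{\pm1\}^m$. Let $c(t)$ be the continuous path that is zero for $t\le0$, has velocity $u_l$ on segment $l$, and is constant after $\tau_R$. Let $\mathcal E_l$ be the open orthant with vertex $c(s_{l-1})$ and signs $u_l$. Then
$$t\in[s_{l-1},s_l]\ \text{ and }\ |y-c(t)|<t-s_{l-1}\quad\Longrightarrow\quad y\in\mathcal E_l. \tag{4}$$
Given $u_1,\dots,u_{l-1}$, a fixed $y$ lies in $\mathcal E_l$ with probability at most $2^{-m}$.

*A ridge masked by plateaus.* For $(t,y)\in\mathbb R\times\mathbb R^m$ and non-root $v$, define
$$P=2\min(t,\tau_R)-\Lambda\max\{10,\ |y-c(t)|,\ t-\tau_R\},$$
$$P_v=2t_v-\Lambda\max\{40,\ |y-c(t_v)|-2(t-t_v),\ t-e_v\}.$$
Write $P_v=\min(P_v^1,P_v^2,P_v^3)$, following the order of the three entries. At the root set $P_v=P_v^1=-40\Lambda$. Let
$$U=40\Lambda+\max\{P,\max_vP_v\}.$$
Since $40\Lambda\le\tau_R$, the definitions give $0\le U\le D$, and $U=0$ unless $|t|,|y|\le D$.

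*Extension to $\mathbb R^d$.* Let $W=8D/\kappa$ and $h_0(z)=-\kappa\sum_k\operatorname{dist}(z_k,4W\mathbb Z)$. Partition $\mathbb R^d$ into cubes of side $2W$ centered at the points $o\in2W\mathbb Z^d$. For $|z-o|\le2W$,
$$h_0(z)=\text{const}-\kappa\sum_k\varsigma_k|z_k-o_k|,\qquad\varsigma_k\in\{\pm1\}.$$
In each cube, fix $m+1$ coordinates with a common sign $\varsigma$. List them first, and write $z-o=((t+2)/\kappa,\,y,\,\zeta)$ with $y,\zeta\in\mathbb R^m$. On this cube define
$$h(z)=h_0(z)+\varsigma\,\chi(\zeta)\,U(t,y),\qquad\chi(\zeta)=\min\{1,(2-4|\zeta|/W)_+\}.$$
The added term vanishes unless $|z-o|\le W/2$. Hence $h$ is $2\Lambda$-Lipschitz in the Euclidean norm, and $|h|\le17dD$. We write $z\in\mathcal E_l$ when the coordinate $y$ of $z$ lies in $\mathcal E_l$.

**Proposition 2.** *If $\bar z\notin\mathcal E_{\bar l}$, there is a Euclidean unit vector $w$ such that $w^\top\nabla h\ge\kappa/3$ almost everywhere on $\bar z+[-1,1]^d$.*

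*Proof.* Suppose first that some $|\bar\zeta_k|\ge1$. In that coordinate, $h_0$ has a constant derivative $\pm\kappa$ on the neighborhood. The added term has derivative at most $4D/W=\kappa/2$ in absolute value, which settles this case.

Otherwise $\chi=1$ on the neighborhood. Up to a function of $\zeta$, we then have $h=\varsigma f$, where
$$f=U-|t+2|-\kappa\|y\|_1 .$$
Let $\varrho=|y-c(t)|$, and let $\bar\varrho$ be its value at $\bar z$. Then $|\varrho-\bar\varrho|\le2$ on the neighborhood.

For non-root $v$, the maximum in the definition of $P_v$ is at least $\max\{40,2(t_v-t)\}$. Therefore
$$P_v\le2t-40(\Lambda-1). \tag{5}$$
This also holds at the root when $t\ge-2$. For non-root $v$ and $t\le t_v$, the triangle inequality gives $P^2_v\le2t-\Lambda\varrho$. Together with (5), this gives $P_v\le P$, so such nodes can be ignored.

*Case 1: $\bar t<-1$.* Here $U=(2t+40\Lambda-\Lambda\max\{10,|y|\})_+$. If some $|\bar y_k|\ge1$, moving that coordinate toward zero increases $f$ at rate at least $\kappa$. If not, $\partial_tf\ge1$.

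*Case 2: $\bar t\ge-1$ and $\bar\varrho\le12$.* Since $\bar y\notin\mathcal E_{\bar l}$, (4) gives $|\bar y-c(\tau_R)|\ge1000$. So $t<\tau_R$ throughout the neighborhood. By (5),
$$U=40\Lambda+2t-\Lambda\max\{10,\varrho\}.$$
If $\bar\varrho<8$, then $\partial_tf=1$. If $\bar\varrho\ge8$, put $e=(c(\bar t)-\bar y)/\bar\varrho$. By convexity, for any fixed $a\in\mathbb R^m$,
$$\bar\varrho\,\partial_e|y-a|\le|c(t)-a|+2-|y-a|. \tag{6}$$
Taking $a=c(t)$ gives $\partial_e\varrho\le-1/2$. Also $|\partial_t\varrho|\le1$. So $U$ has derivative at least $2$ along $(1,6e)$, and $f$ has derivative at least $2-1-6m\kappa=1/2$.

*Case 3: $\bar t\ge-1$ and $\bar\varrho>12$.* Use the direction $(-1,6e)$, with $e$ as above. We check that every active piece of $U$ has nonnegative derivative.

The entry $10$ in $P$ is inactive. The other two pieces of $P$ have derivative at least $\Lambda-2$. The piece $P_v^1$ is constant, and $P_v^3$ has derivative $\Lambda$.

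If $P_v^2$ is active with $t>t_v$, then $\varrho_v:=|y-c(t_v)|\ge40+2(t-t_v)$. The right side of (6) with $a=c(t_v)$ is then at most $-\varrho_v/2$, while $\bar\varrho\le3\varrho_v/2$. Thus $\partial_e\varrho_v\le-1/3$, and $P_v^2$ has derivative at least $\Lambda(2-2)=0$. It follows that $f$ has derivative at least $1-6m\kappa=1/2$.

In the coordinates $z$, each of the directions $(1,0)$ and $(\pm1,6e)$ has length at most $3/(2\kappa)$. Normalizing and multiplying by $\varsigma$ completes the proof. ∎

**Proposition 3.** *Let segment $i$ belong to a leaf. There are functions $h_i^-$, determined by $u_1,\dots,u_{i-1}$, and $h_i^+$, determined by $u_1,\dots,u_i$, such that*
$$|h_i^+-h_i^-|\le41\Lambda,\qquad|h(z)-h_i^+(z)|\le D\,\mathbf 1\Big\{z\in\bigcup_{l\ge i}\mathcal E_l\Big\}.$$

*Proof.* Call the leaf $v_0$. Define $U^\pm$ like $U$, but keep only the $P_v$ with $t_v\le t_{v_0}$. Keep $P$ only for $t\le t_{v_0}$ in $U^-$, and only for $t\le e_{v_0}$ in $U^+$. Form $h_i^\pm$ from $U^\pm$. They depend on the stated signs only.

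For a non-root node $p$ and $t\in[t_p,e_p]$, we have $P\le P_p^2$ and $P_p^1\le P_p^3$. So for every node $p$,
$$t\in[t_p,e_p]\ \text{ and }\ P>P_p\quad\Longrightarrow\quad P_p=2t_p-40\Lambda. \tag{7}$$
With $p=v_0$, this gives $0\le U^+-U^-\le2\tau_0+40\Lambda\le41\Lambda$.

Now suppose that $U>U^+$ at $(t,y)$. We show that $y\in\mathcal E_l$ for some $l\ge i$. Put $b_j=40+2\tau_{j+1}/\Lambda$. Then $b_j<\tau_j$ for all $j\ge0$, and $b_j<2\tau_{j-1}$ for $j\ge1$.

*Case 1: some $P_v$ attains the maximum.* Choose such a $v$ of greatest height $j$. It was discarded from $U^+$, so $t_v>t_{v_0}$. Its parent $p$ satisfies $P_v>P_p$. If $p$ is not the root, then
$$P_p^2-P_v^2\ge(\Lambda-2)(t_v-t_p)\ge0,\qquad P_p^3-P_v^3\ge9\Lambda\tau_j-2\tau_{j+1}\ge0 .$$
So $P_v>P_p^1$, whether or not $p$ is the root. This forces $t_v>t_p$ and $t<e_v+b_j$, and also
$$|y-c(t_v)|<b_j+2(t-t_v)<5\tau_j .$$
Since $t_v>t_p$, the node $v$ has a preceding sibling. That sibling's segment $l$ ends at $t_v$ and has length at least $9\tau_j$. Thus $l\ge i$, and (4) gives $y\in\mathcal E_l$.

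*Case 2: $P$ exceeds every $P_v$.* Then $t>e_{v_0}$. If $t>\tau_R$, comparison with the root gives $|y-c(\tau_R)|<b_{R-1}$, so $y\in\mathcal E_{\bar l}$.

Otherwise $t$ lies in a segment $l\ge i$, which belongs to a node of some height $j$. Applying (7) to its parent gives $|y-c(t)|<b_j$. If $t-s_{l-1}\ge b_j$, then $y\in\mathcal E_l$ by (4). This covers $l=i$, because then $t-s_{i-1}>\tau_0$.

In the remaining situation, $l>i$ and $|y-c(s_{l-1})|<2b_j$. Segment $l-1$ has length at least $10\tau_0$. If $j\ge1$, it belongs to the node's last child and has length at least $9\tau_{j-1}$. In both cases its length exceeds $2b_j$, so $y\in\mathcal E_{l-1}$. ∎

A *query* is a signed measure $\lambda$ on $\mathbb R^d$ with total variation $\|\lambda\|\le1$. Its *price* is $\|\lambda\|^2$. Its answer is a fresh random sign whose mean is $\int h\,d\lambda$, clipped to $[-\frac12,\frac12]$. Put $Q=(1000\Lambda)^{-2}$.

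**Proposition 4.** *Let $N$ be an integer with $2^{m/2}\ge40N\bar lD$. An algorithm that makes fewer than $N$ queries, of total price at most $QM^R/2$, outputs a point of $\mathcal E_{\bar l}$ with probability at most $1/4$.*

*Proof.* Treat the output as a final, unanswered point-mass query. Say that $\lambda$ *hits* $l$ if $|\lambda|(\mathcal E_l)>2^{-m/2}\|\lambda\|$. If $u_l$ is uniform given $\lambda$ and $u_1,\dots,u_{l-1}$, then Markov's inequality bounds the probability of a hit by $2^{-m/2}$.

Consider an auxiliary game with a pointer that starts at the first leaf segment. When a query hits the current pointer, the pointer advances to the next leaf segment. Each query is then answered using $h_i^+$ in place of $h$, where $i$ is the pointer after this update. The game ends at the output, or when the pointer passes the last leaf.

While the pointer is at $i$, the history depends only on $u_1,\dots,u_i$ and independent randomness. So the probability that any query hits an index beyond the current pointer is at most $N\bar l2^{-m/2}$. For a query without such a hit, Proposition 3 shows that the true and auxiliary means differ by at most $D\bar l2^{-m/2}$.

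Couple the two games. Outside an event of probability $N\bar l(1+D)2^{-m/2}\le1/20$, they agree until the auxiliary game ends, and there is no such hit. Segment $\bar l$ comes after every leaf segment. Off this event, therefore, an output in $\mathcal E_{\bar l}$ requires the pointer to pass all $M^R$ leaves.

Call leaf $i$ *cheap* if it is passed and the queries answered by $h_i^+$ have total price at most $Q$. Condition on $u_1,\dots,u_{i-1}$ and on the history up to the pointer's arrival at $i$. The sign vector $u_i$ is still uniform.

Compare two continuations, one answered by $h_i^+$ throughout and the other by $h_i^-$. Stop each just before an answer would take its price above $Q$. Two signs with means $a,a'\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(a-a')^2$. For each $u_i$, the chain rule thus bounds the relative entropy of the continuations by $\frac43(41\Lambda)^2Q$. By Pinsker's inequality, their total variation distance is below $1/20$.

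In the second continuation the queries are independent of $u_i$, so one of them hits $i$ with probability at most $N2^{-m/2}\le1/20$. Hence each leaf is cheap with probability at most $1/10$.

Passing all leaves within the budget requires at least half of them to be cheap. By Markov's inequality this has probability at most $1/5$. Adding $1/20$ proves the claim. ∎

### F. Proof of Theorems 5 and 6

*Parameters.* For Theorem 6, set $H=2$, $S=1$ and $X=2/\epsilon$. In all cases put
$$A=X^{\delta/23},\qquad M=\lceil A^{1/3}\rceil,\qquad m=\lceil20\log_2X\rceil .$$
The estimates below hold once $X$ is large in terms of $\delta$. Choose $\rho=2^{-\nu}$, with $\nu\ge0$ an integer, and an exponent $p$ as follows.

| Result | $\rho$ | $p$ |
|---|---|---|
| Theorem 5(a) | $\rho=1$ | 2 |
| Theorem 5(b) | $A^5/X\le\rho<2A^5/X$ | 2 |
| Theorem 6 | $A^5/X\le\rho<2A^5/X$ | 1 |

Let $\beta=A^4\rho/X$ and $\omega=A^3\rho$. Let $R$ be the largest integer with $M^R\le1/(A\beta)$. Then $2\le R=O(1/\delta)$ and $1/(A^2\beta)\le M^R\le X^2$.

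Set $\tilde h(z)=\beta h(z/\omega)$. Since $2\Lambda\le A$, this function is $(A^2/X)$-Lipschitz. Also $|\tilde h|=O(d\,10^R/A)\le1/4$.

*Decomposition into scales.* For $0\le j\le\nu$, let $\sigma_j=A^2\rho2^j$. Put $w_j=\frac12(\rho2^j)^p$ for $j<\nu$, and $w_\nu=1-\sum_{j<\nu}w_j$. Then $\frac12(\rho2^j)^p\le w_j\le(\rho2^j)^p$ for all $j$. With $\xi\sim\mathcal N(0,I_d)$, define
$$q_j(z)=\frac{\tilde h(z)-\mathbb E\,\tilde h(z+\sqrt3\,\sigma_j\xi)}{w_j}\quad(j<\nu),\qquad q_\nu=\frac{\tilde h}{w_\nu}.$$
For $j<\nu$, we have $|q_j|\le2\sqrt{3d}\,A^4/(X\rho)\le1/2$. Also $|q_\nu|\le1/2$. Each $q_j(z)$ equals $\int h\,d\lambda$ for a known query with $\|\lambda\|\le2\beta/w_j\le1$. Since $\sigma_{j+1}=2\sigma_j$, the following sum telescopes:
$$\sum_jw_j\,\mathbb E\,q_j(z+\sigma_j\xi)=\mathbb E\,\tilde h(z+\sigma_0\xi)=:\Phi(z).$$
We have $\sigma_0=\omega/A$ and $\mathbb P(\|\xi\|_\infty>A)\le2de^{-A^2/2}$. So Proposition 2 gives, whenever $z/\omega\notin\mathcal E_{\bar l}$,
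$$\|\nabla\Phi(z)\|\ge\frac{A\kappa}{3X}-\frac{4dA^2}{X}e^{-A^2/2}\ge\frac{A^{3/4}}X. \tag{8}$$

*The MDPs for Theorem 5.* The policy is $\mathcal N(\phi(x)^\top\theta,I_d)$. There are four kinds of state.

1. The initial state moves to state $j$ with probability $w_j/H$, for each $j$, and otherwise stays put.
2. State $j$ has feature $(S/\sigma_j)I_d$. Action $a$ moves it to the waiting state $(j,\sigma_ja)$.
3. A waiting state $(j,z)$ stays put with probability $1-1/H$. Otherwise it moves to one of two states $\pm1$, with mean $q_j(z)$.
4. The states $\pm1$ are absorbing and have reward $\pm1$.

All other features and rewards are zero. The family is indexed by $(u_l)$, which affects only the exits from waiting states. Assumption (iii) holds because
$$H\,\mathbb E_{\pi_\theta}\|\phi\|_F^2\le dS^2\sum_j\frac{w_j}{\sigma_j^2}\le\frac{d(\nu+1)}{A^4}S^2\le HG .$$
Assumption (iv) follows from Proposition 1.

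Each of the two geometric waits has expected discount $\gamma/(1+\gamma)$. Therefore
$$J(\theta)=Hc_\gamma\Phi(S\theta),\qquad c_\gamma=\frac{\gamma^3}{(1+\gamma)^2}\ge\frac1{18}.$$
By (8), every $\epsilon$-stationary $\theta$ has $S\theta/\omega\in\mathcal E_{\bar l}$.

For scalar actions, replace state $j$ by $d$ successive steps that record the actions in the state. Their features are the columns of $(S/\sigma_j)I_d$. This multiplies $c_\gamma$ by $\gamma^{d-1}\ge4^{-d/H}$, which is at least $A^{-1/2}$ when $H\ge C_\delta$. The same conclusions hold.

*The MDPs for Theorem 6.* At every state, the policy draws $j$ with probability $w_j$ and outputs the action $(j,\theta+\sigma_j\xi)$. From the initial state, action $(j,z)$ leads directly to the waiting state $(j,z)$. Waiting and absorbing states are as above. Then
$$\int\|\nabla\mu_\theta\|\,da\le\sqrt d\sum_j\frac{w_j}{\sigma_j}\le\frac{\sqrt d\,(\nu+1)}{A^2}\le1 .$$
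Here $J=\Phi/3$. Gaussian integration by parts gives $\|\nabla^2\Phi\|\le A^2/(X\sigma_0)\le1$. By (8), every $\epsilon$-stationary $\theta$ again has $\theta/\omega\in\mathcal E_{\bar l}$.

*Counting calls.* Suppose that an algorithm makes at most $N_0=HX^3/(A^{17}\rho)$ calls in expectation on each member. Simulate it in the query model, making one query at each exit from a waiting state. A call produces such an exit with probability at most $1/H$. So the expected number of queries is at most $N_0/H$.

In Theorem 5(a) and Theorem 6, every query has price at most $16\beta^2/\rho^2$.

In Theorem 5(b), each query at level $j$ requires its own transition from the initial state to state $j$, because access is episodic. The expected number of such queries is therefore at most $w_jN_0/H$. Their price is at most $4\beta^2/w_j^2$ each, and $\sum_j4\beta^2/w_j\le16\beta^2/\rho^2$.

In all three cases, the expected total price is thus at most
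$$\frac{N_0}{H}\cdot\frac{16\beta^2}{\rho^2}=\frac{16X}{A^9\rho},\qquad\text{whereas}\qquad\frac{QM^R}2\ge\frac1{A^4\beta}=\frac X{A^8\rho}.$$

Take $N=\lceil X^4\rceil$. Then $40N\bar lD\le X^{10}\le2^{m/2}$. Stop the simulation before it exceeds either budget in Proposition 4. By Markov's inequality, such a stop occurs with probability $O(1/A)$. Averaged over $(u_l)$, the original algorithm therefore succeeds with probability at most $1/4+O(1/A)<1/2$.

The family consequently requires $N_0$ calls. For $\rho=1$, we have $N_0\ge HX^{3-\delta}$. For $\rho<2A^5/X$, we have $N_0\ge HX^4/(2A^{22})\ge HX^{4-\delta}$. These bounds prove Theorems 5 and 6. ∎
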